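# Asymptotically Optimal Regret for Hyperparameter Control on High-Dimensional Grids with Isotropic Gaussian Drift on Several Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller selects one of $d^h$ configurations of $h$ hyperparameters in each round and observes a noisy reward. We determine the smallest achievable regret, to leading order, as $h\to\infty$ with $d$ fixed. The objective is the output of a known Linear Gaussian Dynamical System with finitely many independent modes. Mode $r$ has an analytic dot-product covariance, up to a common radial factor, and decorrelates in $h^{\kappa_r}$ rounds, where $\kappa_r$ is not an integer and $\max_r\kappa_r>1$. Over $n\ge h^{\max_r\kappa_r}$ rounds, the optimal regret is $(\mathcal E^*-\mathcal E+o(1))\,n\sqrt h$, and both constants have variational formulas that do not involve $h$. The lower bound holds for every controller. It is approached by a nested controller that updates high-order local models rarely and low-order ones often. This controller is statistically optimal, but we do not claim that it is computationally efficient. For binary hyperparameters and squared exponential modes, we evaluate both constants in closed form in a limit of short length scales and slow drift.

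## I. Introduction

Tuning hyperparameters during training is commonly modeled as a bandit problem whose objective is a drifting Gaussian process [2], [3]. Gornet, Kantaros and Sinopoli [1] raise two difficulties with this approach. First, a single autoregressive rate may describe the drift poorly, so they use a Linear Gaussian Dynamical System (LGDS). Second, the number of configurations $d^h$ far exceeds the number of rounds, so their HyperController replaces global search by local search. Its regret bound charges this replacement an unspecified amount $\tilde\Delta$ per round, and the bound as a whole is superlinear.

This leaves open how much any controller must lose when the grid is too large to explore and different parts of the objective change at different speeds. The bounds for time-varying Bayesian optimization in [2], [4], [5] and for LGDS bandits in [6] do not identify this loss as the dimension grows.

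The closest sharp results concern static spin glasses. Subag [7] optimized these by orthogonal increments. Montanari [8] and El Alaoui, Montanari and Sellke [9] treated the binary cube by message passing, whose value is a martingale control problem. Huang and Sellke [10] proved, for even models, that Lipschitz algorithms cannot exceed that value. Their class covers standard methods run for a dimension-free number of iterations, which is also the regime studied by Benning and Döring [11]. A controller, however, may process polynomially many observations in an arbitrary way. Thresholds at integer powers of the dimension are known for kernel regression with random inputs [12].

Several time scales add a difficulty that has no static counterpart. A slow mode can be learned to high order, but only around a point that stays fixed for a long time. Reacting to a fast mode moves that point. The controller must therefore decide how far to commit using the slow modes before it consults the fast ones.

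Under the assumptions of Section II, this paper makes the following contributions.

- We give a formula for the best reward per round on the grid. It is a supremum over martingales and nonincreasing sequences of Taylor orders, with one Parisi formula for each step.
- We prove that no controller exceeds this value, even with noiseless rewards and unlimited computation.
- We construct a controller that approaches the value using only noisy rewards at grid points.
- We evaluate the formula in a limit of rough squared exponential modes on the binary grid.

The proofs use the vector-spin Parisi formula of Chen and Mourrat [13] and Talagrand's transport inequality [15]. They also borrow four ideas: conditioning until correlations vanish [14], Latała's interpolation as Chatterjee used it to prove chaos [16], Subag's use of nearly orthogonal solutions to beat a union bound [17], and the exponential mechanism [18].

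Section II states the model and Section III gives the formula. Section IV presents the controller and the main theorem. Section V works out the example, and Section VI concludes. Proofs are in the Appendix.

**Notation:** $|\cdot|$ is the Euclidean norm and $[h]=\{1,\dots,h\}$. For a function $F$ of one or several variables, $\mathsf T_{m,k}F$ is its Taylor polynomial of degree $k$ at $m$. Constants $C$ do not depend on $h$.

## II. Problem Formulation

Let $\mathcal D$ be a set of $d$ numbers with $\{-1,1\}\subseteq\mathcal D\subseteq[-1,1]$. The configurations form the grid $\mathcal Y=h^{-1/2}\mathcal D^h$, which lies in the unit ball. There are finitely many modes, indexed by $r$, and

$$f^r_{t+1}=\sqrt{1-\alpha_r}\,f^r_t+\sqrt{\alpha_r}\,\omega^r_t,\qquad z_t(x)=\chi(|x|^2)\sum_r f^r_t(x). \tag{1}$$

The fields $f^r_1$ and $\omega^r_t$ are independent and centered Gaussian, with covariance $\xi_r(\langle x,y\rangle)$. The stacked modes form the state of an LGDS. With one mode, (1) is the drift model of [2], [3].

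In round $t$ a controller selects $\zeta(t)\in\mathcal Y$ using its past observations and its own randomness. It observes $X_t=z_t(\zeta(t))+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$.

**Assumption 1.** Each $\xi_r(u)=\sum_{p\ge0}c_{r,p}u^p$ has nonnegative coefficients and converges for some $u>1$. The function $\chi$ is continuous and positive on $[0,1]$.

**Assumption 2.** The rates are $\alpha_r=h^{-\kappa_r}$, where each $\kappa_r>0$ is not an integer and $\bar k=\lfloor\max_r\kappa_r\rfloor\ge1$. The quantities $\mathcal D,\xi_r,\chi,\kappa_r,\sigma$ are known and do not depend on $h$.

For example, $\xi_r(u)=a_re^{bu}$ and $\chi(q)=e^{-bq/2}$ give the squared exponential kernel $a_re^{-b|x-y|^2/2}$. As in [1], performance is measured by

$$R_n=\sum_{t=1}^n\Big(\max_{x\in\mathcal Y}z_t(x)-z_t(\zeta(t))\Big).$$

## III. A Representation for the Best Achievable Reward

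We first give the value of a single step. Call a polynomial $\psi$ a *mixture* if its coefficients are nonnegative and $\psi(0)=0$. On a finite probability space with rational probabilities, let $\mathcal C$ be a $\sigma$-algebra and let $\Delta$ be a random variable with $|\Delta|\le2$. Put $\delta=\mathbb E\Delta^2$.

Choose $\beta>0$, numbers $0=\mu_0<\dots<\mu_{l+1}=1$ and $0\le u_0\le\dots\le u_l$, and real weights $\lambda(c,a)$. Here $c$ ranges over the atoms of $\mathcal C$, and $a$ over the values that $\Delta$ takes on $c$ with positive probability. For a standard Brownian motion $B$, define

$$Y^c_l=\log\sum_a e^{\beta aB_{\psi'(u_l)}-\beta^2a^2\psi'(u_l)/2+\lambda(c,a)},\qquad Y^c_{i-1}=\frac1{\mu_i}\log\mathbb E\big[e^{\mu_iY^c_i}\mid B_{\psi'(u_{i-1})}\big]. \tag{2}$$

With the infimum taken over all of these choices, set

$$\begin{aligned}\mathsf P(\psi;\mathcal C,\Delta)=\inf\frac1\beta\Big[&\sum_c\mathbb P(c)\,\mathbb EY^c_0-\sum_{c,a}\mathbb P(c,\Delta=a)\lambda(c,a)\\&+\frac{\beta^2}2\Big(\psi(\delta)+\sum_{i=0}^l(\mu_{i+1}-\mu_i)\big(u_i\psi'(u_i)-\psi(u_i)\big)\Big)\Big].\end{aligned} \tag{3}$$

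Partition $[h]$ into cells proportional to the atoms of $\mathcal C$. Let $\mathcal W(\mathcal C,\Delta)$ be the set of $w\in\mathbb R^h$ such that $\sqrt h\,w$ has, on each cell, the histogram of $\Delta$ on the corresponding atom.

**Lemma 1.** If $H$ is a centered Gaussian field with covariance $\psi(\langle w,w'\rangle)$, then

$$h^{-1/2}\,\mathbb E\max_{\mathcal W(\mathcal C,\Delta)}H=\mathsf P(\psi;\mathcal C,\Delta)+o(1).$$

This is uniform over mixtures of bounded degree and coefficients, and over pairs $(\mathcal C,\Delta)$ that are realizable in dimension $h$ and have boundedly many atoms and values. On such a family, $\mathsf P$ is uniformly continuous.

Steps are combined as follows. A *plan* consists of three things:

1. A finite probability space with rational probabilities, a filtration $\mathcal C_0\subseteq\dots\subseteq\mathcal C_L$ with $\mathcal C_0$ trivial, and a $\mathcal C_L$-measurable variable $S$ with values in $\mathcal D$.
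2. Integer orders $\bar k\ge k_0\ge\dots\ge k_{L-1}\ge1$.
3. Variances $v_0,\dots,v_{L-1}\ge0$ that satisfy (5) below.

Put $M_0=0$, $M_j=\mathbb E[S\mid\mathcal C_j]$ for $j\ge1$, and $q_j=\mathbb EM_j^2$. Let $\Xi_k=\sum_{r:\kappa_r>k}\xi_r$. Starting from $K_{-1}=0$, define

$$K_j=K_{j-1}+\mathsf T_{q_j,k_j}\big(\Xi_{k_j}-K_{j-1}\big),\qquad \nu_j=(K_j-K_{j-1})'(q_j). \tag{4}$$

The polynomial $K_j$ is the covariance of the part of the objective known at step $j$, and $\nu_j$ is the variance of the newly learned gradient. A gradient may be saved for later, but it may not be used early:

$$s_j:=\sum_{i\le j}(\nu_i-v_i)\ge0\quad\text{for every }j. \tag{5}$$

The mixture of step $j$ and the value of the plan are

$$\psi_j(u)=v_ju+\sum_{l\ge2}\frac{K_j^{(l)}(q_j)}{l!}u^l,\qquad \mathrm{val}=\chi(q_L)\sum_{j=0}^{L-1}\mathsf P_j,$$

where $\mathsf P_j=\mathsf P(\psi_j;\mathcal C_j,M_{j+1}-M_j)$. Finally,

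$$\mathcal E=\sup_{\text{plans}}\mathrm{val},\qquad \mathcal E^*=\sup_{S,\,p_0}\ \chi(\mathbb ES^2)\,\mathsf P\Big(\sum_r\sum_{p=1}^{p_0}c_{r,p}u^p;\ \mathcal C_0,S\Big). \tag{6}$$

## IV. Algorithm for Controlling Hyperparameters on Several Time Scales

Fix a plan. A *realization* of $\mathcal C_j$ is a partition $\Pi_j$ of $[h]$ whose cells are labeled by the atoms of $\mathcal C_j$ and have proportional sizes. It determines the point $m_j$ that equals $M_j/\sqrt h$ on each cell. In particular, $m_L\in\mathcal Y$. If necessary, round the probabilities to multiples of $1/h$ and lower the $v_j$ by $o(1)$ to preserve (5). This changes the value by $o(1)$.

Let $4\iota$ be the smallest distance from any $\kappa_r$ to an integer.

**Algorithm 1: Nested Taylor Controller**

1. **Input:** a plan and $\beta>0$.
2. **Initialization:** $\Pi_0=\{[h]\}$, $m_0=0$, $\hat F_{-1}=0$ and $b_{-1}=0$.
3. **Interaction:** in cycle $i=0,1,2,\dots$, do the following.
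   - For each $j$ such that $h^{k_j-1}$ divides $i$, in increasing order, run `Probe`, `Update Model` and `Action Selection` for step $j$.
   - Play $m_L$ for $\lceil h^{1+2\iota}\rceil$ rounds.

`Probe`: Play arbitrarily for $h$ rounds. Then play $N=\lceil h^{k_j+\iota}\rceil$ pairs of rounds $(t,t+1)$. In each of these rounds, draw $\zeta(t)\in\{\pm h^{-1/2}\}^h$ afresh, with independent coordinates and mean $m_j$. Call coordinate $i$ *frozen* if $|m_j[i]|=h^{-1/2}$. Put $y_t[i]=0$ for frozen coordinates, and otherwise

$$y_t[i]=\frac{h\,(\zeta(t)[i]-m_j[i])}{1-h\,m_j[i]^2}.$$

With $\mathsf e_l$ the elementary symmetric polynomial of degree $l$ and $\circ$ the entrywise product, set

$$\hat T_j(m_j+w)=\frac1N\sum_{\text{pairs}}\frac{X_t-X_{t+1}}{\chi(1)}\sum_{l=1}^{k_j}\mathsf e_l(y_t\circ w). \tag{7}$$

`Update Model`: Set $\hat F_j=\hat F_{j-1}+\hat T_j-\mathsf T_{m_j,k_j}\hat F_{j-1}$. This replaces the low-order terms and keeps the high-order terms learned on slower time scales. Let $\ell_j=\nabla(\hat F_j-\hat F_{j-1})(m_j)$ and draw $Z_j\sim\mathcal N(0,I_h)$. The gradient saved for later is

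$$b_j=\frac{s_j}{s_j+v_j}(b_{j-1}+\ell_j)+\sqrt{\frac{s_jv_j}{s_j+v_j}}\,Z_j, \tag{8}$$

with $b_j=0$ if $s_j+v_j=0$.

`Action Selection`: Put $\hat J_j(w)=\hat F_j(m_j+w)-\hat F_j(m_j)-\langle b_j,w\rangle$. Among the realizations $\Pi_{j+1}$ of $\mathcal C_{j+1}$ that refine $\Pi_j$, draw one with probability proportional to $\exp\big(\beta\sqrt h\,\hat J_j(m_{j+1}-m_j)\big)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $h\to\infty$.

(a) Uniformly over controllers and rounds $t$, $\ \mathbb E\,z_t(\zeta(t))\le(\mathcal E+o(1))\sqrt h$.

(b) For every plan and $\epsilon>0$ there is a $\beta$ such that, for $n\ge h^{\max_r\kappa_r}$, Algorithm 1 has expected total reward at least $(\mathrm{val}-\epsilon-o(1))\,n\sqrt h$.

(c) Consequently, for any $n=n(h)\ge h^{\max_r\kappa_r}$,

$$\lim_{h\to\infty}\ \inf_{\text{controllers}}\frac{\mathbb E R_n}{n\sqrt h}=\mathcal E^*-\mathcal E.$$

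The limit does not depend on the noise level, and it depends on each drift rate only through $\lfloor\kappa_r\rfloor$. Part (a) also applies to controllers that must learn the model, including HyperController.

### A. Computational Efficiency

The models have $O(h^{\bar k})$ coefficients, and probing and updating take polynomial time. `Action Selection` samples from a Gibbs measure on an exponentially large set, and we give no efficient sampler for it. Theorem 1 therefore describes the limit imposed by the available information.

## V. A Closed-Form Example

Let $\mathcal D=\{-1,1\}$, $\chi=1$ and $\xi_r(u)=a_re^{\tau_r(u-1)}$. On the grid, mode $r$ is then squared exponential with variance $a_r$ and length scale $\tau_r^{-1/2}$. For $\vartheta\le1$, let $\mathsf H(\vartheta)$ be the entropy, in nats, of a Bernoulli variable with parameter $(1-\sqrt{1-\vartheta})/2$. For $\vartheta>1$, put $\mathsf H(\vartheta)=\log2$.

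**Corollary 1.** Fix the $a_r$. In (6), let $\tau_r\to\infty$ and $\kappa_r/\tau_r\to\vartheta_r\in(0,\infty)$ for every $r$. Then

$$\mathcal E^*\to\Big(2\log2\sum_ra_r\Big)^{1/2},\qquad \mathcal E\to\max_r\Big(2\,\mathsf H(\vartheta_r)\sum_{r':\,\vartheta_{r'}\ge\vartheta_r}a_{r'}\Big)^{1/2}.$$

In this limit the controller picks a cutoff $\vartheta$. It searches about $e^{h\mathsf H(\vartheta)}$ configurations, and it gives up every mode that is too fast or too rough to be learned on a region of that size.

## VI. Conclusion

For a known isotropic LGDS with finitely many time scales, we found the leading-order loss that every controller incurs on an exponentially large grid. Local search is optimal in this model, provided that it uses Taylor models of the right orders and nests them by time scale. The analysis does not cover integer exponents or general state matrices. Achievability with unknown dynamics, and the value attainable in polynomial time, also remain to be studied.

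## Appendix

We use standard Gaussian comparison and concentration inequalities [19], [20] throughout.

### A. Preliminaries

Realize a field with covariance $\xi_r$ as

$$g_r(x)=\sum_p\sqrt{c_{r,p}}\,\langle G_{r,p},x^{\otimes p}\rangle,$$

where $G=(G_{r,p})$ has independent standard normal entries. Put $g=\sum_rg_r$ and $g^{(k)}=\sum_{\kappa_r>k}g_r$. The injective norm satisfies $\mathbb E\|G_{r,p}\|\le(1+p)\sqrt h$. Hence

$$\Lambda=\sum_{r,p}(1+p)^{2\bar k+2}\sqrt{c_{r,p}}\,\|G_{r,p}\|$$

has mean $O(\sqrt h)$ and is $O(1)$-Lipschitz in $G$. It bounds the fields and their derivatives up to order $\bar k+2$ on the unit ball.

Given points $m_0=0,m_1,\dots$ and nonincreasing orders $k_j$, put $w_j=m_{j+1}-m_j$ and define the *exact model* by

$$F_{-1}=0,\qquad F_j=F_{j-1}+\mathsf T_{m_j,k_j}\big(g^{(k_j)}-F_{j-1}\big).$$

Expand $x^{\otimes p}$ using $x=w_0+\dots+w_{j-1}+(x-m_j)$. We call the summands of $x$ *letters*, with indices $0,\dots,j$, and the resulting tensor products *words*. Three facts follow.

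**(W1)** The operator $I-\mathsf T_{m_i,k_i}$ keeps exactly the words with more than $k_i$ factors $x-m_i$. Hence $g(x)-F_j(x)=\langle G,\Phi_j(x)\rangle$, where the part of $\Phi_j(x)$ in mode $r$ consists of the words with the following property: for every $i\le j$ with $k_i<\kappa_r$, more than $k_i$ letters have index at least $i$.

**(W2)** Since $(I-\mathsf T_{m',k})(I-\mathsf T_{m,k})=I-\mathsf T_{m',k}$, an update is overwritten by the next update of the same order. So $F_j$ and $\Phi_j$ depend on at most $\bar k$ of the points $m_i$. The same overwriting holds for $K_j$.

**(W3)** Suppose that the points come from fixed realizations of a plan. Let $V_j$ be the space of vectors constant on the cells of $\Pi_j$ for $j\ge1$, and let $V_0=\{0\}$. For $x\in m_j+V_j^\perp$ the letters are orthogonal, so distinct words give independent fields. Their covariances are obtained by making the same expansion in one variable. Thus, on this affine space,

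$$F_{j-1},\qquad F_j-F_{j-1},\qquad g^{(k_j)}-F_j$$

are independent, with covariance functions $K_{j-1}$, $K_j-K_{j-1}$ and $\Xi_{k_j}-K_j$. Their homogeneous parts in $x-m_j$ are independent as well. The Taylor coefficients of these three functions at $q_j$ are nonnegative combinations of the $c_{r,p}$.

By Lemma 1, $\mathsf P$ is nondecreasing in the coefficients of $\psi$. For $e\ge0$ and any mixture $\theta$, we also have

$$\mathsf P(\psi+eu)\le\mathsf P(\psi)+\sqrt{e\delta},\qquad \mathsf P(\psi+\theta)\le\mathsf P(\psi+\theta'(\delta)u). \tag{9}$$

The first bound is the Cauchy–Schwarz inequality. The second is the Sudakov–Fernique inequality, since $\theta(\delta)-\theta(u)\le\theta'(\delta)(\delta-u)$ for $|u|\le\delta$.

### B. Proof for Lemma 1

We use the following case of [13, Theorem 1.1 and Proposition 8.1]. Let $\mathcal X$ be a polynomial on $D\times D$ matrices that vanishes at zero and is convex on positive semidefinite matrices. Suppose that $H_N$ is a centered Gaussian field on $\mathbb R^{D\times N}$ with covariance $N\mathcal X(xy^\top/N)$. Let $\varpi$ be a finitely supported measure on $\mathbb R^D$. Then

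$$\frac1N\mathbb E\log\!\int\! e^{H_N(x)-\frac N2\mathcal X(xx^\top/N)}d\varpi^{\otimes N}\to\inf\Big\{\mathbb EY_0+\frac12\sum_i(\mu_{i+1}-\mu_i)\big(\langle U_i,\nabla\mathcal X(U_i)\rangle-\mathcal X(U_i)\big)\Big\}.$$

The infimum is over the $\mu_i$ and over $0\preceq U_0\preceq\dots\preceq U_l$. The recursion for $Y$ is that of (2), applied to a Gaussian walk $W_0,\dots,W_l$ with covariances $\nabla\mathcal X(U_i)$ and to

$$Y_l=\log\int e^{\langle a,W_l\rangle-a^\top\nabla\mathcal X(U_l)a/2}\,d\varpi(a).$$

Fix $\beta$ and $\lambda$. Group the $h=ND$ coordinates into blocks of size $D$, each containing $D\,\mathbb P(c)$ coordinates from cell $c$. Take $\mathcal X(U)=\beta^2D\,\psi(\operatorname{tr}U/D)$, and let $\varpi$ be the product of the measures $\sum_ae^{\lambda(c,a)}\delta_a$. The gradient $\nabla\mathcal X$ is a multiple of the identity, so the recursion splits over coordinates and depends only on $u_i=\operatorname{tr}U_i/D$. The limit per coordinate is therefore

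$$\mathcal L(\lambda)=\inf_{\mu,u}\Big\{\sum_c\mathbb P(c)\,\mathbb EY_0^c+\frac{\beta^2}2\sum_i(\mu_{i+1}-\mu_i)\big(u_i\psi'(u_i)-\psi(u_i)\big)\Big\}.$$

This function is convex, as a limit of convex functions. The functions inside the infimum have uniformly bounded Hessians in $\lambda$. Indeed, under the tilted measures in (2), the gradients $\nabla_\lambda Y_i^c$ form a bounded martingale, and each level adds at most its conditional covariance to the Hessian. Thus $\mathcal L$ is also semiconcave, and hence differentiable.

Put $\pi(c,a)=\mathbb P(c,\Delta=a)>0$. Since $\mathcal L(\lambda)=\sum_c\mathbb P(c)\max_a\lambda(c,a)+O(1)$, the function $\mathcal L(\lambda)-\langle\lambda,\pi\rangle$ is coercive modulo constants on each atom. It therefore has a minimizer $\lambda^*$, and $\nabla\mathcal L(\lambda^*)=\pi$.

There are polynomially many histograms. By concentration, the free energy at $\lambda^*$ is carried, up to $o(1)$, by a single histogram $\pi_h$. Every limit point of $\pi_h$ is a subgradient of $\mathcal L$ at $\lambda^*$, so $\pi_h\to\pi$. Consequently,

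$$\frac1h\mathbb E\log\sum_{w\text{ with histogram }\pi_h}e^{\beta\sqrt hH(w)}\to\min_\lambda\{\mathcal L(\lambda)-\langle\lambda,\pi\rangle\}+\frac{\beta^2}2\psi(\delta).$$

After division by $\beta$, the left side exceeds $h^{-1/2}\mathbb E\max H$ by an amount in $[0,C/\beta]$.

Changing the proportions and values by $\eta$ moves $\mathcal W$ by $O(\sqrt\eta)$ in Hausdorff distance, up to a permutation of coordinates. This changes $h^{-1/2}\mathbb E\max H$ by $O(\sqrt\eta)$, and so does changing the coefficients of $\psi$ by $\eta$. We may therefore replace $\pi_h$ by $\pi$, and taking the infimum over $\beta$ gives (3). The same equicontinuity, together with compactness, gives uniformity and continuity. ∎

### C. Two Lemmas on Side Information

All objects here are sequences indexed by $h$. A *hint* is a random variable with $e^{o(h)}$ possible values. A random vector $w$ with coordinates in $[-2,2]/\sqrt h$ is *hidden from* a $\sigma$-algebra $\mathcal G$ if $\mathbb E[w\mid\mathcal G,Y]\to0$ in $L^2$ for every hint $Y$. It remains hidden if $\mathcal G$ is made smaller or is enlarged by a hint.

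**Lemma 2.**

(a) Let $x\in\mathcal Y$ be random and let $\mathcal A$ be a $\sigma$-algebra. Along a subsequence, there is a hint $Y$ such that $x-\mathbb E[x\mid\mathcal A,Y]$ is hidden from $(\mathcal A,Y)$.

(b) Let $\omega$ be a tensor product of a fixed number of bounded random vectors, one of which is hidden from $\mathcal G$. If $D$ is $\mathcal G$-measurable and $\mathbb E|D|^2=O(1)$, then $\mathbb E|\langle D,\omega\rangle|\to0$.

(c) Suppose that more than $k$ factors of $\omega$ are hidden from $\mathcal G$ and the others are $\mathcal G$-measurable. If $P$ is a $\mathcal G$-measurable orthogonal projection of rank $o(h^{k+1})$, on a space containing the tensors, then $\mathbb E|P\omega|^2\to0$.

*Proof.* (a) Maximize $\lim\mathbb E|\mathbb E[x\mid\mathcal A,Y]|^2$ over hints and subsequences. A diagonal argument shows that the supremum is attained. No further hint can increase the limit, so by Pythagoras no further hint changes the conditional mean by more than $o(1)$ in $L^2$.

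(b) Let $w$ be the hidden factor, and let $e$ be a top unit eigenvector of $\Sigma=\mathbb E[ww^\top\mid\mathcal G]$. Using the hint $Y=\operatorname{sign}\langle e,w\rangle$,

$$\mathbb E\|\Sigma\|=\mathbb E\langle e,w\rangle^2\le2\,\mathbb E[Y\langle e,w\rangle]\to0.$$

The claim follows from $\mathbb E[\langle D,\omega\rangle^2\mid\mathcal G]\le C|D|^2\|\Sigma\|$.

(c) Contract $P$ with the measurable factors and rescale. It then suffices to consider hidden vectors $w_1,\dots,w_l$ and a $\mathcal G$-measurable operator $0\preceq Q\preceq I$ with trace $o(h^l)$. For $A\subseteq[l]$, let $Q_A$ be the partial trace of $Q$ over the factors outside $A$, divided by $h^{l-|A|}$. Then $0\preceq Q_A\preceq I$. Put

$$\omega_A=\bigotimes_{i\in A}w_i,\qquad a_A=\mathbb E\langle\omega_A,Q_A\omega_A\rangle.$$

We prove $a_A\to0$ by induction on $|A|$. The empty set is covered by the trace bound.

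Let $b\to\infty$ so slowly that $b\le h$ and $b^la_{A'}\to0$ for all $A'\subsetneq A$. Split $[h]$ into $\lceil h/b\rceil$ groups of size at most $b$. For each $i\in A$ and each group, independently pick one coordinate of $w_i$ uniformly, round it without bias to $\pm2/\sqrt h$, and multiply it by the size of the group. Set the other coordinates to zero.

Given the original variables, the resulting vectors $\hat w_i$ are independent, with means $w_i$ and covariances at most $(4b/h)I$. Each has at most $(2b)^{\lceil h/b\rceil}$ possible values, so together they form a hint. For $\hat\omega=\bigotimes_{i\in A}\hat w_i$,

$$\mathbb E|Q_A^{1/2}(\hat\omega-\omega_A)|^2\le\sum_{A'\subsetneq A}(4b)^{|A\setminus A'|}a_{A'}\to0.$$

Hence $a_A=\mathbb E\langle Q_A\hat\omega,\omega_A\rangle+o(1)$. The vector $Q_A\hat\omega$ is bounded in $L^2$ and is determined by $\mathcal G$ and a hint. Part (b) now gives $a_A\to0$. ∎

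**Lemma 3.** Let $G$ be a finite-dimensional standard Gaussian vector and let $Y$ be a hint. An observer who knows $Y$ makes deterministic adaptive linear queries to $G$ and then stops. Let $\mathcal G$ be generated by $Y$ and the answers, and let $U$ be $\mathcal G$-measurable with at most $e^{Ah}$ values. Then

$$G=\tilde G+D+D',$$

where $\tilde G$ is standard Gaussian and independent of $(Y,U)$, the vector $D$ is $\mathcal G$-measurable, $\mathbb E|D|^2\le2Ah+o(h)$, and $\mathbb E|D'|^2=o(h)$.

*Proof.* Orthonormalize the queries and continue them to a basis, so that $G=\sum_i\gamma_ie_i$ with $e_i$ a function of $(Y,\gamma_{<i})$. For each fixed value of $Y$, the map $G\mapsto(\gamma_i)$ is a bijection that preserves the standard Gaussian measure.

Let $\tilde\gamma_i$ be the increasing transform of $\gamma_i$ that is standard normal given $(Y,U,\gamma_{<i})$. Since the basis is predictable and orthonormal, $\tilde G=\sum_i\tilde\gamma_ie_i$ is standard Gaussian given $(Y,U)$.

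Talagrand's inequality [15] bounds the conditional mean of $(\gamma_i-\tilde\gamma_i)^2$ by twice the relative entropy of the conditional law of $\gamma_i$ with respect to $\mathcal N(0,1)$. By the chain rule, the expected entropies sum to the mutual information $I(Y,U;G)\le Ah+o(h)$.

Once the observer has stopped, $U$ is determined by $(Y,\gamma_{<i})$. The later terms therefore coincide with terms in the chain rule for $I(Y;G)=o(h)$. Let $D$ and $D'$ be the sums of $(\gamma_i-\tilde\gamma_i)e_i$ up to and after the stop, respectively. ∎

### D. Proof of Theorem 1(a)

We follow an arbitrary controller with an observer who receives hints, and extract a plan from what the observer learns about the final action.

**Step 1: a static problem.** For each $h$, take a controller and a round $t$. Pass to a subsequence on which the normalized expected reward tends to its upper limit. Extend the modes stationarily to the past, and put $N_k=\lceil h^{k+1-\iota}\rceil$.

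For a mode with $\lfloor\kappa_r\rfloor=k$, let $g_r$ be the part of $f_t^r$ created in the last $N_k$ rounds, rescaled to have covariance $\xi_r$. Since $\alpha_rN_k\to\infty$, we have $\mathbb E\sup|f^r_t-g_r|=o(\sqrt h)$. Each earlier field $f^r_{t'}$ is a scalar multiple of $g_r$ plus a remainder. The remainders are jointly independent of $g_r$, and the scalar is zero for $t'\le t-N_k$. Reveal all remainders and observation noises to the controller.

If $\kappa_r<1$, then given everything else the action depends on at most $N_0$ linear queries to $g_r$. The conditional mean of $g_r$ is uniformly bounded by $\sqrt{\xi_r(1)}$ times the norm of the orthonormalized answers. This mode thus contributes $O(\sqrt{N_0})=o(\sqrt h)$. Reveal these modes and remove them from $g$.

Do the same with all terms above a large fixed degree, whose contribution is an arbitrarily small multiple of $\sqrt h$. By (W3) and monotonicity, truncation cannot increase $\mathcal E$. It suffices to treat one fixed truncation, so $G$ is finite-dimensional.

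Fix the revealed variables and the controller's randomness at nearly optimal values. We obtain a deterministic *procedure* with phases $k=\bar k,\dots,1$. In phase $k$ it makes at most $N_k$ linear queries to the modes with $\kappa_r>k$. It then outputs $x\in\mathcal Y$, and we must bound $\mathbb E[\chi(|x|^2)g(x)]$.

**Step 2: the observer.** Fix $\epsilon\in(0,1)$ and $I=\lceil\epsilon^{-2}\rceil$. Choose $c\in(0,1/2)$ with $Ic\log(3/c)\le\epsilon$. Let $\gamma\in(0,1)$ be smaller than the spacing of $\mathcal D$.

The observer works in *blocks* of $I+2$ steps, and the number of blocks is a constant fixed in Step 3. The order of a block is the procedure's current phase, or $1$ if it has finished. Write $P$ for the projection onto all queries answered so far. Starting from $m_0=0$ and $\Pi_0=\{[h]\}$, step $j$ is as follows.

1. Query all derivatives of $g^{(k_j)}$ at $m_j$ up to order $k_j$. These $O(h^{k_j})$ queries determine $F_j$.
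2. If this is the first step of a block, *run* the procedure onward. Stop when its phase ends, or when its next query would make $|P\Phi_j(x)|>c$. The stopping place is given as a hint.
3. Receive the hint from Lemma 2(a), and let $u_{j+1}$ be the resulting conditional mean of $x$.
4. Split each cell of $\Pi_j$ according to $\lfloor\sqrt h\,u_{j+1}[i]/\gamma\rfloor$, obtaining $\Pi_{j+1}$. Receive the histogram of $x$ on each new cell. Let $m_{j+1}$ be the cellwise average of $x$.

The number of cells is bounded in $h$, so the histograms form a hint. Let $\mathcal G_{j+1}$ be the observer's information after step $j$. For $j\ge1$, the vector $x-u_j$ is hidden from $\mathcal G_j$. Also, $m_j$ is $\mathcal G_j$-measurable, so it is the cellwise average of $\mathbb E[x\mid\mathcal G_j]$. Hence

$$|m_j-u_j|\le\gamma+o_{\mathbb P}(1). \tag{10}$$

It follows that, for $1\le j\le i\le i'$, the vectors $x-m_i$ and $m_{i'}-m_i$ lie within $2\gamma+o_{\mathbb P}(1)$ of vectors hidden from $\mathcal G_j$.

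Below, "with high probability" refers to the limit $h\to\infty$ followed by $\gamma\to0$. We write $Z\approx0$ if $Z$ tends to zero in probability in this limit.

**Step 3: the queries see little outside the model.** Immediately after the derivative queries of step $j$, we claim that

$$|P\Phi_j(x)|\approx0. \tag{11}$$

Orthonormalize the queries in time order and split $P$ into batches. A batch from step $i$ has rank $o(h^{k_i+1})$. Since the orders do not increase, it involves only modes with $\kappa_r>k_i$. There are three kinds of batch.

- The derivative batch at $m_0=0$ is orthogonal to $\Phi_j(x)$, by degree.
- A derivative batch with $1\le i\le j$ is $\mathcal G_i$-measurable. By (W1), each relevant word has more than $k_i$ letters of index at least $i$.
- A running batch with $i<j$ is $\mathcal G_{i+1}$-measurable. Since $k_{i+1}=k_i$, each relevant word has more than $k_i$ letters of index at least $i+1$.

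In the last two cases, Lemma 2(c) and (10) apply on each event that fixes the orders. This proves (11).

Next, let $P$ be the projection at the end of step $j$, and put $a=P\Phi_j(m_{j+1})$. This vector is $\mathcal G_{j+1}$-measurable. Each term of $\Phi_j(x)-\Phi_j(m_{j+1})$ has a factor $x-m_{j+1}$, so Lemma 2(b) gives

$$|a|^2-\langle a,P\Phi_j(x)\rangle\approx0.$$

By (11) and the stopping rule,

$$|a|\le2c\ \text{ with high probability in a running step},\qquad |a|\approx0\ \text{ in every other step}. \tag{12}$$

Suppose that the run in step $j$ stops at the threshold, and let $P^+$ also include the pending query. The argument for (11) gives $|P^+\Phi_j(x-w_j)|\approx0$, because the last letter is now $x-m_{j+1}$. By (W2), $\Phi_j$ is Lipschitz on bounded sets with a constant independent of $j$. Thus $c<|P^+\Phi_j(x)|$ implies $|w_j|\ge c/C$ with high probability.

The increments are orthogonal, so $\sum_j|w_j|^2\le1$. Therefore $\lceil C^2/c^2\rceil+\bar k+1$ blocks complete the procedure with high probability. At that point $x$ is known, and the choice of $\gamma$ gives $m_L=x$.

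**Step 4: the model is accurate at the next point.** Fix all hints to arbitrary values. The observer then makes ordinary adaptive queries, whose orthonormalized answers are independent standard normals. An event of probability $e^{-\Omega(h)}$ for every such choice has probability $o(1)$ under the actual hints, by a union bound.

For fixed hints, $\langle(I-P)G,\Phi_j(m_{j+1})\rangle$ is conditionally centered Gaussian with bounded variance. So are the values at $m_j$ and $m_{j+1}$ of the modes not yet queried. All of these terms are therefore $o_{\mathbb P}(\sqrt h)$.

To bound the queried part, let $P_i$ denote the projection after $i$ queries, and fix $c'\in(0,1)$. By (W2), $\Phi_j(m_{j+1})$ is one of boundedly many polynomial expressions $\Phi$ in $\bar k+1$ points of the unit ball. For fixed points,

$$\exp\big(\pm\lambda\langle P_iG,\Phi\rangle-\lambda^2|P_i\Phi|^2/2\big)$$

is a martingale in $i$. Apply Ville's inequality with $\lambda=\sqrt h/c'$, and take a union bound over a $c'$-net of size $(3/c')^{(\bar k+1)h}$.

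As a function of the points, $\langle P_iG,\Phi\rangle$ has Lipschitz constant at most $C\,\mathbb E[\Lambda\mid\text{first }i\text{ answers}]$. Doob's inequality for $e^{\sqrt h\Lambda}$ bounds this by $C\sqrt h$ for all $i$, except with probability $e^{-h}$. Hence, except with probability $e^{-\Omega(h)}$, for all $i$ and all points,

$$|P_i\Phi|\le c'\quad\Longrightarrow\quad|\langle P_iG,\Phi\rangle|\le Cc'\log(3/c')\sqrt h .$$

Combine this with (12) and the identity $F_j(m_j)=g^{(k_j)}(m_j)$. We find that

$$\varepsilon_j=h^{-1/2}\big|(g-F_j)(m_{j+1})-(g-F_j)(m_j)\big|$$

is at most $Cc\log(3/c)$ with high probability in a running step, and that $\varepsilon_j\approx0$ in every other step. This $C$ does not depend on $c$, $I$ or $\gamma$.

**Step 5: the gain of a step.** Take $[h]$ with the uniform measure, put $S(i)=\sqrt h\,x[i]$, and let $\Pi_j$ generate $\mathcal C_j$. With $v_j=\nu_j$, this is a random plan on the event $m_L=x$. For $w\in V_j^\perp$, write

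$$F_j(m_j+w)-F_j(m_j)=\langle\nabla F_{j-1}(m_j),w\rangle+\langle G,\Omega_j(w)\rangle.$$

By (W3), $\langle\Omega_j(w),\Omega_j(w')\rangle=\psi_j(\langle w,w'\rangle)$.

Let $j\ge1$. The gradient above is $\mathcal G_j$-measurable and has norm at most $C\Lambda$. By Lemma 2(b) and (10), its inner product with $w_j$, divided by $\sqrt h$, is $\approx0$.

Apply Lemma 3 at $\mathcal G_j$ with $U=(\Pi_1,\dots,\Pi_j)$. For the fixed number of steps, $\mathbb E|D|^2=O(h\log(3/\gamma))$. Each word in $\Omega_j(w_j)$ contains $w_j$. By Lemma 2(b), (10) and the limit $\gamma\sqrt{\log(3/\gamma)}\to0$,

$$h^{-1/2}\langle G-\tilde G,\Omega_j(w_j)\rangle\approx0.$$

For $j=0$ the gradient is zero, and we take $\tilde G=G$.

Given $U$ and the hints received so far, $\langle\tilde G,\Omega_j(\cdot)\rangle$ is Gaussian with mixture $\psi_j$. The vector $w_j$ lies in one of polynomially many classes $\mathcal W$. Lemma 1 and concentration now give, up to a term $\approx0$,

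$$h^{-1/2}\big(g(m_{j+1})-g(m_j)\big)\le\mathsf P_j+\varepsilon_j. \tag{13}$$

The same argument applies to $g^{(k_j)}$ in place of $F_j$, and to $w=m_{j'}-m_j$ with $j'$ later in the same block. The mixture becomes $\psi_j+\theta_j$, where $\theta_j(u)=(\Xi_{k_j}-K_j)(q_j+u)$. The unqueried modes are negligible by Step 4. Using (9), we obtain, up to a term $\approx0$,

$$h^{-1/2}\big(g(m_{j'})-g(m_j)\big)\le\mathsf P\big(\psi_j+\theta_j'(q_{j'}-q_j)\,u;\ \mathcal C_j,\ M_{j'}-M_j\big). \tag{14}$$

**Step 6: assembling a plan.** Call $q_{j+1}-q_j$ the length of step $j$. At most $I$ blocks have total length at least $1/I$. On these blocks use (13). Their running steps contribute a total error of at most $CIc\log(3/c)\le C\epsilon$.

Now take a block of length $\delta<1/I$ that starts at step $j$. One of the steps $j+1,\dots,j+I$ has length at most $\delta/I$. Call it $j'-1$. Merge the steps $j,\dots,j'-1$ and bound their gain by (14). Use (13) for the remaining steps of the block, for which $\varepsilon_i\approx0$.

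By (W2), merging does not change $K_{j'}$ or any later $K_i$. It changes $\nu_{j'}$ to

$$\nu_{j'}^{\rm new}=\theta_j'(q_{j'}-q_j)\le C/I,$$

whereas $\nu_{j'}^{\rm old}\le C\delta/I$. Both inequalities follow from $\theta_i'(0)=0$ and the bound $\theta_i''\le\sum_r\xi_r''(1)$.

Our estimates thus spend $\nu^{\rm new}_{j'}$ one step early, and spend $\nu^{\rm old}_{j'}$ in addition. The early spending is repaid at the next step. The additional spending totals at most $C/I$ over all blocks. So every constraint in (5) is violated by at most $e=C/I$.

Remove variance $e$ from the earliest $v_i$, or all of the variance if there is less. This restores (5). By (9) and Cauchy–Schwarz, it lowers $\sum_i\mathsf P_i$ by at most $\sqrt e\le C\epsilon$. The result is a valid plan with $q_L=|x|^2$. With high probability, therefore,

$$\chi(|x|^2)\,g(x)\le(\mathcal E+C\epsilon)\sqrt h.$$

Since $\Lambda/\sqrt h$ is uniformly integrable, the same bound holds for the limiting expectation. Letting $\epsilon\to0$ completes the proof. ∎

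### E. The Algorithm with Exact Derivatives

Later steps reuse high-order terms that have already influenced the choice of $m_j$. The next lemma shows that this selection does no harm.

**Lemma 4.** Suppose that $\mathbb E[\Delta\mid\mathcal C]=0$ and $\mathbb E\Delta^2\le1$. Write $\psi(u)=vu+\psi_\circ(u)$, where $\psi_\circ$ has no linear term. Let $H(w)=\langle G,\phi(w)\rangle$ have mixture $\psi_\circ$, and let $a\sim\mathcal N(0,vI_h)$ be independent of it. Fix $\epsilon,A>0$. For large $h$, with probability at least $1-e^{-Ah}$ over $G$, every $o\in\mathbb R^h$ with $|o|\le A\sqrt h$ satisfies

$$\mathbb E_a\max_{w\in\mathcal W}\big[\langle a+o,w\rangle+H(w)\big]\ge\big(\mathsf P(\psi;\mathcal C,\Delta)-\epsilon\big)\sqrt h.$$

This holds uniformly over the families in Lemma 1.

*Proof.* For $\rho\in[0,1)$, replace $G$ by $\sqrt\rho\,G+\sqrt{1-\rho}\,G'$, where $G'$ is an independent copy. Add the linear field $a$, and draw $w\in\mathcal W$ from the Gibbs measure at inverse temperature $\beta_0\sqrt h$. Take $\beta_0$ large and $\rho$ close to $1$. Since $|\mathcal W|\le e^{Ch}$, Lemma 1, concentration and Markov's inequality give

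$$\mathbb E[\langle a,w\rangle+H(w)\mid G]\ge(\mathsf P-\epsilon/2)\sqrt h \tag{15}$$

with probability at least $3/4$.

Let $w'$ be a conditionally independent copy of $w$ given $G$, and put $\Upsilon(\rho,\lambda)=\mathbb Ee^{\lambda h\langle w,w'\rangle^2}$. At $\rho=0$, the two vectors are independent and uniform on $\mathcal W$, by permutation symmetry. They have mean zero on every cell, so the bounded differences inequality for permutations gives $\Upsilon(0,\lambda_0)\le2$ for a constant $\lambda_0>0$.

Take two samples from each of the two Gibbs measures, and let $Q_{ii'}$ be the inner product of sample $i$ from the first with sample $i'$ from the second. Gaussian integration by parts gives

$$\partial_\rho\Upsilon=\beta_0^2h\,\mathbb E\Big[e^{\lambda hQ_{11}^2}\big(\psi_\circ(Q_{11})-\psi_\circ(Q_{12})-\psi_\circ(Q_{21})+\psi_\circ(Q_{22})\big)\Big].$$

The four inner products have the same law, and $|\psi_\circ(u)|\le Cu^2$. By the rearrangement inequality, $\partial_\rho\Upsilon\le C\partial_\lambda\Upsilon$ for $\lambda\ge0$. So $\Upsilon(\rho,\lambda_0-C\rho)$ is nonincreasing while its second argument is nonnegative. Hence $\mathbb E\langle w,w'\rangle^2=O(1/h)$ at some constant $\rho_0>0$.

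By the Hermite expansion, $\mathbb E\langle w,w'\rangle^2$ is a power series in $\rho$ with nonnegative coefficients whose sum is at most $1$. Each coefficient tends to zero, by the bound at $\rho_0$. The series therefore tends to zero for every $\rho<1$. It follows that $|\mathbb E[w\mid G]|$ and $|\mathbb E[\phi(w)\mid G]|$ tend to zero in probability.

There is thus a set of Gaussian measure at least $1/2$ on which (15) holds and both norms are $o(1)$. By isoperimetry, except with probability $e^{-Ah}$, the vector $G$ is within $C\sqrt{Ah}$ of some $G_0$ in this set. Use the joint law of $(a,w)$ that belongs to $G_0$. Replacing $G_0$ by $G$ and adding $o$ changes the left side of (15) by at most

$$|G-G_0|\,|\mathbb E\phi(w)|+|o|\,|\mathbb Ew|=o(\sqrt h).\qquad∎$$

Define $b_j$ and $J_j$ as in Algorithm 1, with the exact model $F_j$ in place of $\hat F_j$.

**Lemma 5.** Suppose that each $\Pi_{j+1}$ is chosen using only the restrictions $J_i|_{V_i^\perp}$, $i\le j$, and independent randomness. For every $\epsilon>0$, with probability $1-e^{-\Omega(h)}$, all steps satisfy

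$$\max_{\mathcal W(\mathcal C_j,M_{j+1}-M_j)}J_j\ge(\mathsf P_j-\epsilon)\sqrt h,\qquad |g(m_{j+1})-g(m_j)-J_j(w_j)|\le\epsilon\sqrt h.$$

*Proof.* First fix the partitions. We claim that the following objects are independent of each other and of the restrictions of $J_0,\dots,J_j$:

- the residual $g^{(k_j)}-F_j$ on $m_j+V_j^\perp$;
- the modes with $\kappa_r<k_j$;
- the projection of $b_j$ onto $V_j^\perp$, which is isotropic with variance $s_j$.

Assume this for $j-1$. Then $g^{(k_j)}-F_{j-1}$, restricted to $m_j+V_j^\perp$, is independent of the projected $b_{j-1}$ and of the earlier objectives. By (W3), its homogeneous parts are independent, and its gradient $\ell_j$ has variance $\nu_j$.

Since $s_{j-1}+\nu_j=s_j+v_j$, equation (8) splits $b_{j-1}+\ell_j$ on $V_j^\perp$ into independent vectors $b_j$ and $a_j$, with variances $s_j$ and $v_j$. For $w\in V_j^\perp$,

$$J_j(w)=\langle a_j+o_j,w\rangle+H_j(w),$$

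where $o_j=\nabla J_{j-1}(w_{j-1})$, $o_0=0$, and $H_j$ collects the terms of degree at least two. The field $H_j$ is determined by $J_{j-1}$ and the new homogeneous parts of degrees $2,\dots,k_j$. This proves the claim for $j$. It also shows that $a_j$ is independent of $H_j$ and the earlier objectives. By (W3), $H_j$ has mixture $\psi_j(u)-v_ju$.

Now choose the partitions adaptively. The event that particular $\Pi_1,\dots,\Pi_j$ are chosen depends only on the earlier objectives and independent randomness. So $a_j$ keeps its Gaussian law given this event, $H_j$ and the projection of $o_j$.

There are only $e^{Ch}$ partition sequences. For $j\ge1$, Lemma 4 with $A$ large therefore holds for all of them at once. Also,

$$|o_j|\le C\Big(\Lambda+\sum_i|Z_i|\Big)\le A\sqrt h$$

except with exponentially small probability. Concentration in $a_j$ gives the first bound. For $j=0$, it follows directly from Lemma 1 and concentration.

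The quantity in the second bound is

$$(g-F_j)(m_{j+1})-(g-F_j)(m_j)+\langle b_j,w_j\rangle.$$

By the claim, it is centered Gaussian with bounded variance given $\Pi_1,\dots,\Pi_{j+1}$. ∎

Under the rule in `Action Selection`, the selected value of $J_j$ falls more than $\epsilon\sqrt h$ below its maximum with probability at most $e^{Ch-\beta\epsilon h}$. Hence, for any $\epsilon>0$ and sufficiently large $\beta$, the algorithm with exact derivatives satisfies

$$\mathbb P\Big(g(m_L)<\Big(\sum_j\mathsf P_j-\epsilon\Big)\sqrt h\Big)\le e^{-\Omega(h)}. \tag{16}$$

### F. Proof of Theorem 1(b) and (c)

**The schedule.** Step $j$ takes $O(h^{k_j+\iota})$ rounds once every $h^{k_j-1}$ cycles. Probing therefore occupies an $O(h^{-\iota})$ fraction of the horizon and costs $o(n\sqrt h)$.

Fix any other round $t_*$, and put $g_r=f^r_{t_*}$. The steps in use at $t_*$ were last executed in increasing order. Step $j$ began at most $O(h^{k_j+2\iota})$ rounds earlier.

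For a polynomial $F$, let $\|F\|_j$ be the supremum of $|F(m_j+w)-F(m_j)|$ over vectors $w$ that vanish on frozen coordinates and satisfy $|w[i]|\le2/\sqrt h$. We show that

$$\|\hat T_j-\mathsf T_{m_j,k_j}g^{(k_j)}\|_j=o_{\mathbb P}(\sqrt h), \tag{17}$$

uniformly in $t_*$.

**Bounding the bias.** Write $f_t=\sum_rf^r_t$, and let $\bar f$ be its average over the first rounds of the $N$ pairs. Let $F^{\rm ext}$ denote the multilinear extension of $F$ from $\{\pm h^{-1/2}\}^h$. Given $m_j$ and all the fields, the mean of (7) is $\mathsf T_{m_j,k_j}\bar f^{\rm ext}$ in the unfrozen directions, up to a constant.

For $\kappa_r>k_j$, the field $\bar f^r-g_r$ has covariance $O(\alpha_rh^{k_j+2\iota})\,\xi_r$. For $\kappa_r<k_j$, the field $\bar f^r$ has covariance $O(1/(\alpha_rN))\,\xi_r$. Both factors tend to zero. So the derivatives of $\bar f-g^{(k_j)}$ are uniformly $o_{\mathbb P}(\sqrt h)$.

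It remains to compare $\bar f$ with $\bar f^{\rm ext}$. For a fixed degree $p$, the terms with a repeated index have variance $O(1/h)$ at each point of the cube $[-h^{-1/2},h^{-1/2}]^h$. Their expected Lipschitz constant is $O(\sqrt h)$, so a net shows that their expected supremum is $o(\sqrt h)$. The other terms are already multilinear, and extension does not increase the supremum.

Markov's polynomial inequality, applied along lines through $m_j$, transfers this bound to the Taylor coefficients with a factor $Cp^{2k_j}$. Here we use that the unfrozen values of $M_j$ stay away from $\pm1$. Dominated convergence in $p$ shows that the bias is $o_{\mathbb P}(\sqrt h)$.

**Bounding the fluctuation.** We first check that the maximum of $|X_t-X_{t+1}|$ over the pairs is $O(\log h)$ in $L^2$. Let $\Lambda_t$ be the variable $\Lambda$ for $f_t$. The function $f_t(x)+C\Lambda_t|x|^2$ is convex and $C\Lambda_t$-Lipschitz on the cube, and $|x|=1$ at its corners. By Talagrand's convex concentration inequality, $f_t(\zeta(t))-f_t^{\rm ext}(m_j)$ is conditionally subgaussian with scale $C\Lambda_t/\sqrt h$.

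Given the past at the start of the probe, $f^{\rm ext}_t(m_j)-f^{\rm ext}_{t+1}(m_j)$ is Gaussian with bounded variance. Because of the initial wait, its mean is at most $C\Lambda\max_r\alpha_re^{-\alpha_rh/2}\le C\Lambda/h$ in absolute value, where $\Lambda$ is taken at the start of the probe. There are polynomially many pairs, so the bound on the maximum follows.

For the vectors $w$ in the definition of $\|\cdot\|_j$, the entries of $y_t\circ w$ are bounded. Newton's identities give

$$|\mathsf e_l(y_t\circ w)|\le C\big(|\langle y_t,w\rangle|^l+h^{l/2}\big).$$

The matrix with rows $y_t$ has independent centered entries bounded by $C\sqrt h$. By symmetrization, contraction and Chevet's inequality [20], its norm from $\ell_2$ to $\ell_{2l}$ is $O(\sqrt h(\sqrt h+N^{1/(2l)}))$ in $L^{2l}$. For $l\le k_j$, it follows that

$$\mathbb E\sup_w\sum_{\text{pairs}}\mathsf e_l(y_t\circ w)^2\le C(h^{2l}+Nh^l)\le CNh^l.$$

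Given $m_j$ and the fields, the summands in (7) are independent. They are multilinear in $w$, so the supremum of the fluctuation is attained at one of at most $2^h$ corners. Symmetrization and Hoeffding's inequality bound its expectation by

$$C\sqrt h\,(\log h)\sqrt{h^{k_j}/N}=o(\sqrt h).$$

This proves (17).

**Comparison with exact derivatives.** Frozen coordinates stay frozen. For polynomials of bounded degree, restriction to lines shows that $\|F\|_{j+1}\le C\|F\|_j$, and that each homogeneous part at $m_j$ has norm at most $C\|F\|_j$. So (17) implies, by induction, that $\hat J_j-J_j=o(\sqrt h)$ uniformly over the admissible steps, on an event of probability $1-o(1)$. Here $J_j$ uses the same partitions and the same $Z_i$.

Condition on the fields and the $Z_i$. On this event, each selection probability is at most $e^{o(h)}$ times the corresponding probability for exact derivatives. By (16), the actual algorithm fails with probability at most $o(1)+e^{o(h)}e^{-\Omega(h)}=o(1)$. Multiplying by $\chi(q_L)$ and using uniform integrability proves (b).

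For (c), split $\mathcal Y$ into its polynomially many histogram classes. Lemma 1, concentration and truncation of the series give $\mathbb E\max_{\mathcal Y}z_t=(\mathcal E^*+o(1))\sqrt h$. Combining this with (a) and (b) proves (c). ∎

### G. Proof for Corollary 1

Put $\xi=\sum_r\xi_r$ and $A_r=\sum_{r':\vartheta_{r'}\ge\vartheta_r}a_{r'}$. We use the identity

$$(\mathsf T_{q,k}\xi_r)(1)=a_r\,\mathbb P\big(\mathrm{Poisson}(\tau_r(1-q))\le k\big). \tag{18}$$

The entropy of a sign with mean $m$ is $\log2-\sum_{i\ge1}m^{2i}/(2i(2i-1))$, which is concave in $m^2$. Hence the conditional entropy of $S$ given $\mathcal C_j$ is at most $\mathsf H(1-q_j)$.

**Lower bound.** Fix $r$ and $0<\vartheta<\min(\vartheta_r,1)$ with $\sqrt{1-\vartheta}$ rational. First move to the constant $M_1=\sqrt{1-\vartheta}$. Stay there while updating with the orders $\bar k,\dots,1$, and move to $S$ in the last step. Take all $v_j=0$.

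The final model has covariance $\sum_{r'}\mathsf T_{1-\vartheta,\lfloor\kappa_{r'}\rfloor}\xi_{r'}$. By (18), the last mixture satisfies $\psi(\vartheta)\ge A_r-o(1)$. For fixed $\eta>0$ and $|u|\le\vartheta-\eta$, it also satisfies $|\psi(u)|\le\xi(1-\eta)=o(1)$.

A greedy packing of the last class $\mathcal W$ gives $\exp(h(\mathsf H(\vartheta)-\eta'))$ points whose inner products are at most $\vartheta-\eta$ in absolute value, where $\eta'\to0$ with $\eta$. Sudakov–Fernique comparison with independent variables gives $\liminf\mathcal E\ge\sqrt{2A_r\mathsf H(\vartheta)}$. Now let $\vartheta$ increase to $\min(\vartheta_r,1)$. The same packing on the whole cube, together with a union bound, gives the limit of $\mathcal E^*$.

**Upper bound.** Fix $\eta\in(0,1)$ and any plan. Let $j$ be the last index with $q_j\le1-\eta$.

For the earlier steps, (9), Cauchy–Schwarz, (4) and (5) give

$$\sum_{i<j}\mathsf P_i\le\Big(\sum_{i<j}\psi_i'(q_{i+1}-q_i)\Big)^{1/2}\le K_{j-1}'(q_j)^{1/2}\le\xi'(1-\eta)^{1/2}=o(1).$$

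For the later steps, apply Lemma 5 with $\Pi_1,\dots,\Pi_{j+1}$ fixed in advance and with maximizing choices afterward. The endpoint lies in a fixed set of at most $e^{h\mathsf H(\eta)}$ points. A union bound gives $\sum_{i>j}\mathsf P_i\le\sqrt{2\xi(1)\mathsf H(\eta)}$.

For step $j$, round the endpoint to independent signs. As in Appendix F, a field with mixture $\psi_j$ is multilinear up to $o(\sqrt h)$, so rounding preserves its value on average. The rounded increment is within $o(1)$ of $\mathcal W(\mathcal C_j,S-M_j)$ with high probability. Since $v_j\le K_j'(q_j)$, a union bound gives

$$\mathsf P_j\le\mathsf P(\psi_j;\mathcal C_j,S-M_j)\le\sqrt{2K_j(1)\,\mathsf H(1-q_j)}.$$

The part of $K_j$ due to mode $r$ has degree at most $\lfloor\kappa_r\rfloor$, and its Taylor coefficients at $q_j$ are at most those of $\xi_r$. By (18), uniformly over plans,

$$K_j(1)\le\sum_{r:\,\vartheta_r\ge1-q_j-\eta}a_r+o(1).$$

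Therefore $\mathsf P_j\le\max_r\sqrt{2A_r\mathsf H(\vartheta_r+\eta)}+o(1)$. Letting $\eta\to0$ completes the proof. ∎
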